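# Minimax Optimal Knowledge Transfer in Batch $Q^*$ Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms and hospitals often have to learn a policy for a new population from a small batch of records, while holding much larger batches from related populations. We determine the minimax regret of this problem in the stationary, Hölder smooth model of Chen, Chen and Jing (2024). We propose Deflated Transfer Fitted $Q$-Iteration, which separates a fixed number of coarse coordinates from a remainder on which the Bellman update contracts at a rate free of the discount factor. Its regret is linear in the effective horizon and contains neither logarithms of the sample sizes nor a covariance heterogeneity factor. It adapts to unknown smoothness and task discrepancy. A lower bound matches it up to a constant whenever the sources are bounded in number or are, on average, as large as the target. For B-spline sieves, the optimal task-difference term can be polynomially smaller than the earlier bound.

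## 1 Introduction

Sequential decisions in marketing, healthcare and education are increasingly learned from logged data. When a service reaches a new population, the relevant log is short, and it is natural to borrow from related tasks. A practitioner then needs to know how much the borrowed data can help and how different the tasks may be.

Chen, Chen and Jing (2024), hereafter CCJ, posed this question for batch reinforcement learning (RL) in discounted Markov decision processes (MDPs). In their model, rewards and transition densities are $\kappa$-smooth in a $d$-dimensional state. The discrepancy $h$ is an $\ell_1$ distance between coefficients in a sieve of $p$ basis functions. With $n_0$ target transitions and $N$ transitions in total, their Theorems 4.5 and 4.6 bound the regret of Transfer Fitted $Q$-Iteration (FQI) by an iteration error plus a term of order

$$
\frac1{(1-\gamma)^2}\Big[p^{-\kappa/d}+\sqrt{\frac pN}+\sqrt{\frac{p\log p}{n_0}}\wedge\sqrt{C_\Sigma h}\Big(\frac{\log p}{n_0}\Big)^{1/4}\wedge C_\Sigma h\Big].\tag{1}
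$$

Here $C_\Sigma\ge1$ measures the heterogeneity of the design covariances, and the sample sizes count only the data allotted to one iteration. No lower bound accompanies (1).

We show that, with $K$ sources and $Kn_0\lesssim N$, the minimax regret is of exact order

$$
\frac1{1-\gamma}\Big[N^{-\frac{\kappa}{2\kappa+d}}+n_0^{-\frac{\kappa}{2\kappa+d}}\wedge\big(p^{-\kappa/d}+\Delta_h\big)\Big],\qquad
\Delta_h=\begin{cases}h/\sqrt p&\text{for B-splines},\\ h\wedge\sqrt h\,n_0^{-1/4}&\text{for smooth multiresolution wavelets}.\end{cases}\tag{2}
$$

The sample sizes in (2) are the full ones, and the constants do not depend on $\gamma$. Thus one power of the horizon, the logarithms, the factor $C_\Sigma$ and the cost of splitting the sample are all removed. For B-splines the exponent can improve as well. The rate (2) follows from a more general theory, which gives the minimax regret for every profile of task discrepancy across resolutions.

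The upper bound rests on three observations. First, regret is controlled by the $L_1$ norm of the Bellman residual, so task differences should be measured in $L_1$. Second, ergodicity of the behavior policy bounds the oscillation of $Q^*$ uniformly in $\gamma$. Third, smoothness makes the Bellman update a strong contraction once finitely many coarse coordinates are frozen. The last fact lets us spend the target data in geometrically growing blocks.

### 1.1 Literature and Organization

**Batch Reinforcement Learning.** FQI is due to Ernst et al. (2005), and Munos and Szepesvári (2008) analyzed its error propagation. Xie and Jiang (2020) improved the horizon dependence by controlling Bellman residuals directly. We use their telescoping inequality and their idea of testing residuals against weight functions. Xi and Xie (2026) proved that ordinary last-iterate FQI has suboptimal horizon dependence for general function classes. Bounding the oscillation of the optimal value through reachability is classical (Bartlett and Tewari, 2009). Our separation of slow and fast coordinates is a Lyapunov–Schmidt reduction. Related devices appear in Shroff and Keller (1993) and in the deflated value iteration of Lee et al. (2024).

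**Transfer Learning.** Pooling followed by correction was developed by Bastani (2021) and Li et al. (2022). He et al. (2024) use task-specific parameters to handle covariate shift in sparse regression. In nonparametric regression, Wang et al. (2016) study contrasts that are smoother than the regression functions. Cai and Pu (2024) obtain minimax rates, up to logarithms, for contrasts that are close in $L_1$ to a polynomial. Our discrepancy profile is a multiresolution version of their measure.

**Transfer Learning for RL.** Chen et al. (2022) and Chai et al. (2025) treat finite horizons. Our model and the two-step form of our update come from CCJ. The closest later work is Luo et al. (2026), who fit sources and target jointly within each FQI update. Their upper bounds have approximation, pooled estimation and correction terms, the last depending on the size and sparsity of an averaged contrast. Our lower bound applies to every procedure, including these two. Remark 2 covers averaged contrasts; we do not study exact sparsity.

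**Organization.** Section 2 gives the model and Section 3 the algorithm. Section 4 states the upper and lower bounds, and Section 5 concludes. All proofs are in the supplementary materials.

## 2 Statistical Framework

**Mathematical Framework for RL.** Let $\mathcal X=[0,1]^d$, $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, and $\mathcal Z=\mathcal X\times\mathcal A$. Integrals and $L_q$ norms on $\mathcal Z$ use Lebesgue measure times counting measure. Task $k\in\{0,\dots,K\}$ has mean reward $r^{(k)}$, transition density $\rho^{(k)}$ and initial density $\nu^{(k)}$. All tasks share the discount factor $\gamma\in[0,1)$. Put

$$
V_Q(x)=\max_aQ(x,a),\qquad P^{(k)}V(z)=\int V(x')\rho^{(k)}(x'\mid z)\,dx',\qquad \mathcal T^{(k)}Q=r^{(k)}+\gamma P^{(k)}V_Q.
$$

Task $0$ is the target, and we drop its superscript. Its optimal action-value function solves $Q^*=\mathcal TQ^*$. Write $v^\pi$ for the expected discounted return of a stationary policy $\pi$ started from $\nu$. The regret of $\pi$ is $v^*-v^\pi$, where $v^*=\sup_\pi v^\pi$. A greedy policy of $Q$ is denoted by $\pi^Q$.

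**The Target and Source RL Data.** Task $k$ supplies a set $\mathcal D_k$ of $n_k\ge1$ transitions $(Z_i,R_i,X_i')$, where $R_i=r^{(k)}(Z_i)+\eta_i$. They come from trajectories of arbitrary nonrandom lengths, independent within and across tasks. One trajectory per task is allowed. For $K\ge1$, set

$$
N=\sum_{k=0}^Kn_k,\qquad N_s=N-n_0,\qquad \alpha_k=\frac{n_k}{N_s}\ \ (k\ge1),\qquad n_\star=n_0\wedge\frac NK.
$$

Sums weighted by $\alpha_k$ run over $k=1,\dots,K$.

**Similarity Measure.** Fix an integer $\bar\kappa\ge1$. For $j\ge0$, a *level-$j$ cell* is the product of a dyadic cube of side $2^{-j}$ and one action. Let $S_j$ consist of the functions that, on each such cell, are polynomials of degree at most $\bar\kappa$ in each coordinate. Its dimension is of order $p_j=2^{jd}$. Set $S_{-1}=\{0\}$ and $p_{-1}=0$.

With $\operatorname{dist}$ denoting $L_1$ distance, define the *discrepancy profile*

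$$
\omega_\ell=\sum_k\alpha_k\Big[\operatorname{dist}\big(r^{(k)}-r,S_\ell\big)+\sup_{\|V\|_\infty\le1}\operatorname{dist}\big((P^{(k)}-P)V,S_\ell\big)\Big],\qquad \ell\ge-1.
$$

This sequence is nonincreasing. Its first entry is the average $L_1$ size of the task differences, and $\omega_\ell$ is what remains after a correction at level $\ell$. Directly from the definition,

$$
\sum_k\alpha_k\operatorname{dist}\big(\mathcal T^{(k)}Q-\mathcal TQ,S_\ell\big)\le(1\vee\|Q\|_\infty)\,\omega_\ell.\tag{3}
$$

## 3 Batch $Q^*$ Learning with Deflated Knowledge Transfer

Let $\Pi_j$ be the $L_2$ projection onto $S_j$, and let $\Pi_j^\perp=\mathrm{Id}-\Pi_j$. As a basis of $S_j$, take the orthonormal tensor Legendre polynomials on $[0,1]^d$ and move them affinely to each cell without rescaling their values. Write $S_j(\varrho)$ for the functions whose coefficients all lie in $[-\varrho,\varrho]$.

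### 3.1 The Deflated Bellman Equation

Lemma 4.3 below supplies constants $j_0,M,B$ that do not depend on $\gamma$. Write $\Pi=\Pi_{j_0}$ and $\Theta=S_{j_0}(M)$. For an *anchor* $q\in\Theta$, consider

$$
Q^q=q+\Pi^\perp\mathcal TQ^q.\tag{4}
$$

The right side is a $1/8$-contraction in $Q^q$. Setting $\Phi(q)=\mathcal TQ^q$, the Bellman residual of the solution is

$$
\mathcal TQ^q-Q^q=\Pi\Phi(q)-q.\tag{5}
$$

For some anchor, $Q^q$ equals $Q^*$ up to an additive constant, and its residual is constant. We therefore estimate $\Phi$ on a grid and select an anchor that makes (5) small in the seminorm

$$
\|f\|_\circ=\inf_{t\in\mathbb R}\|f-t\|_1.
$$

### 3.2 Deflated Transfer FQI with Sieve Function Approximation

Fix $\delta\in(0,1)$ and put

$$
L=\log(e/\delta),\qquad s_j=\sqrt{Lp_j/N},\qquad \mathcal J=\{j\ge j_0:s_j\le1/4\}.
$$

If $\mathcal J$ is empty, return any policy. Pair each level $j\ge j_0$ with the correction level

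$$
\ell(j)=\max\{\ell\ge-1:\ p_\ell/n_\star\le p_j/N\}.
$$

Then $\ell(j)\le j$ and $Kp_{\ell(j)}\le p_j$.

If $N_s<n_0$, we discard the sources, use the target data as the only source, and set $\ell(j)=-1$ for all $j$, keeping $s_j$ unchanged. In either case, Step I below uses at least $N/2$ transitions.

Let $G_j$ contain the anchors whose coefficients are integer multiples of $s_j$. Let $[q]_j\in G_j$ be obtained from $q$ by rounding its coefficients toward zero. With $c$ the constant in Assumptions 4.1 and 4.2, put $B_1=c+B$ and $B_2=B_1+\max_{W\in S_j(B_1)}\|W\|_\infty$. Neither depends on $j$.

**Algorithm 1 (level $j\in\mathcal J$, anchor $q\in G_j$).** Set $\ell=\ell(j)$, $\Upsilon=\lfloor\log_2(1/s_j)\rfloor$ and $\widehat Q_1=0$. If $\ell\ge0$, list the target transitions trajectory by trajectory in time order, and cut consecutive blocks $I_1,\dots,I_\Upsilon$ of sizes $|I_\tau|=\lfloor2^{\tau-\Upsilon-1}n_0\rfloor$.

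For $\tau=1,\dots,\Upsilon$, form $Y_i=R_i+\gamma V_{\widehat Q_\tau}(X_i')$ and perform three steps.

*Step I (aggregation).* Choose $\widehat W\in S_j(B_1)$ and $\widehat g_1,\dots,\widehat g_K\in S_\ell(2B_1)$ to minimize

$$
J_{\rm I}(W,g_1,\dots,g_K)=\max_{\substack{w\in S_j(1)\\ w_1,\dots,w_K\in S_\ell(1)}}\frac1{N_s}\sum_{k=1}^K\sum_{i\in\mathcal D_k}(w+w_k)(Z_i)\{Y_i-W(Z_i)-g_k(Z_i)\}.
$$

*Step II (correction).* If $\ell=-1$, put $\widehat g=0$. Otherwise choose $\widehat g\in S_\ell(B_2)$ to minimize

$$
J_{\rm II}(g)=\max_{w\in S_\ell(1)}\frac1{|I_\tau|}\sum_{i\in I_\tau}w(Z_i)\{Y_i-\widehat W(Z_i)-g(Z_i)\}.
$$

*Step III (deflation).* Put $\widehat f_\tau=\widehat W+\widehat g$, and let $\widehat Q_{\tau+1}$ be $q+\Pi^\perp\widehat f_\tau$ truncated to $[-B,B]$.

The output is $\widehat f_\Upsilon$.

Both criteria are sums of absolute values of empirical moments, so Steps I and II are linear programs. The source data are reused in every iteration, and no $Q^*$ function of a source task is estimated.

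### 3.3 Selecting the Number of Basis Functions

For $q\in G_{j_0}$, let $\widehat\Phi_j(q)$ be the output of Algorithm 1 at $(j,[q]_j)$. As in CCJ, we use the method of Lepskii (1991). For a constant $C_L$, let $\widehat\jmath$ be the least $j\in\mathcal J$ such that

$$
\max_{q\in G_{j_0}}\|\widehat\Phi_j(q)-\widehat\Phi_{j'}(q)\|_1\le2C_Ls_{j'}\quad\text{for all }j'\in\mathcal J\text{ with }j'\ge j.
$$

Finally, set

$$
\widehat q\in\arg\min_{q\in G_{j_0}}\|\Pi\widehat\Phi_{\widehat\jmath}(q)-q\|_\circ,\qquad \widehat Q=\widehat q+\Pi^\perp\widehat\Phi_{\widehat\jmath}(\widehat q),\qquad \widehat\pi=\pi^{\widehat Q}.\tag{6}
$$

The $L_1$ norms here may be replaced by equivalent coefficient norms, which changes only constants. Since $\Theta$ has fixed dimension, the procedure solves polynomially many linear programs of polynomial size in $N$. The exponent depends on the model constants and may be large.

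## 4 Theory

Fix $c\ge m$ and $0<\underline\kappa\le\bar\kappa$. We call $d,m,c,\underline\kappa,\bar\kappa$ the *model constants*. Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on them.

**Assumption 4.1.** The following hold for every task $k$.

(a) Given the history through $X_t$, the action has law $b^{(k)}(\cdot\mid X_t)$, where $b^{(k)}\ge1/c$ almost everywhere. Given the history through $Z_t$, the next state has density $\rho^{(k)}(\cdot\mid Z_t)$.

(b) The state chain under $b^{(k)}$ has a stationary density $\mu^{(k)}$. Both $\mu^{(k)}$ and $\nu^{(k)}$ take values in $[1/c,c]$. From every starting state, the $t$-step law is within $ce^{-t/c}$ of $\mu^{(k)}$ in total variation.

(c) Given the history through $Z_t$, the noise $\eta_t$ is centered and sub-Gaussian with variance proxy $c^2$.

Let $\Lambda(\kappa,c)$ be the Hölder ball of functions whose derivatives through order $\lceil\kappa\rceil-1$ are bounded by $c$, and whose derivatives of that order are $(\kappa-\lceil\kappa\rceil+1)$-Hölder with constant $c$.

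**Assumption 4.2.** For some $\kappa\in[\underline\kappa,\bar\kappa]$, the functions $r^{(k)}(\cdot,a)$ and $\rho^{(k)}(x'\mid\cdot,a)$ belong to $\Lambda(\kappa,c)$ for all $k,a,x'$.

**Remark 1.** These are the conditions of CCJ on the unit cube, with their constants named. Their covariance eigenvalue condition, imposed along a sieve that is dense in $L_2$, amounts to the lower bound in (a). Geometric ergodicity is automatically uniform in the starting state when the transition density is bounded. No policy other than the behavior policy is required to mix, and the behavior policies and design densities need not be smooth.

**Lemma 4.3.** Under Assumptions 4.1 and 4.2, there are $M,j_0,B$, depending only on the model constants, for which the following hold.

(i) The function $Q^\circ=Q^*-\inf V_{Q^*}$ satisfies $\|Q^\circ\|_\infty\le M$, and $\mathcal TQ^\circ-Q^\circ$ is constant.

(ii) For bounded $Q,Q'$, we have $\|\Pi^\perp(\mathcal TQ-\mathcal TQ')\|\le\frac18\|Q-Q'\|$ in both $L_1$ and $L_\infty$.

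(iii) For $q\in\Theta$, equation (4) has a unique bounded solution. It satisfies $\|Q^q\|_\infty\le B$ and $\|Q^q-Q^{q'}\|_\infty\le2\|q-q'\|_\infty$. Moreover, $q^\circ=\Pi Q^\circ$ lies in $\Theta$, and $Q^{q^\circ}=Q^\circ$.

(iv) Every bounded $Q$ satisfies $v^*-v^{\pi^Q}\le\frac c{1-\gamma}\|\mathcal TQ-Q\|_\circ$.

### 4.1 Upper Bound for Transition Homogeneous and Heterogeneous Tasks

Write $\mathfrak r(n)=n^{-\kappa/(2\kappa+d)}$ and define

$$
\Psi(\omega,n)=\underbrace{\mathfrak r(N)}_{\text{pooled error}}+\underbrace{\mathfrak r(n)\wedge\min_{\ell\ge-1}\Big(\omega_\ell+\sqrt{p_\ell/n}\Big)}_{\text{cost of task differences}}.
$$

**Theorem 4.4.** Suppose Assumptions 4.1 and 4.2 hold, and let $C_L$ be a sufficiently large constant depending only on the model constants. For all $\gamma\in[0,1)$, all $K$ and all sample sizes, the policy (6) satisfies

$$
v^*-v^{\widehat\pi}\le\frac{C\sqrt{\log(e/\delta)}}{1-\gamma}\,\Psi(\omega,n_\star)
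$$

with probability at least $1-\delta$.

The procedure uses neither $\kappa$ nor $\omega$, and the discrepancy need not be small. We have $n_\star\asymp n_0$ when $Kn_0\lesssim N$. This holds if $K$ is bounded, and also if the average source is at least as large as the target. In these cases the bound never exceeds the order of the target-only rate, however different the sources are.

**Remark 2.** For bounded $K$, differences of opposite sign can be allowed to cancel. In Step I, take $g_k$ and $w_k$ at level $j$, pass $\widehat W+\sum_k\alpha_k\widehat g_k$ to the next steps in place of $\widehat W$, and triple $B_2$. Theorem 4.4 then holds with the profile of the single averaged source $(\sum_k\alpha_kr^{(k)},\sum_k\alpha_kP^{(k)})$ and with constants depending on $K$.

### 4.2 Minimax Lower Bound

**Theorem 4.5.** Fix the sample sizes, $\gamma$, $\kappa$, and a nonnegative nonincreasing sequence $(\bar\omega_\ell)_{\ell\ge-1}$. For every procedure returning a stationary policy $\widetilde\pi$, there are tasks satisfying Assumptions 4.1 and 4.2, with $\omega_\ell\le\bar\omega_\ell$ for all $\ell$, such that

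$$
\mathbb P\Big(v^*-v^{\widetilde\pi}\ge\frac{\Psi(\bar\omega,n_0)}{C(1-\gamma)}\Big)\ge\frac17.
$$

These tasks share their transition kernel, behavior policy and initial distribution.

For fixed $\delta<1/7$, call the smallest regret that can be guaranteed over a class with probability $1-\delta$ its *minimax regret*. When $Kn_0\lesssim N$, the two theorems identify it as $\Psi(\bar\omega,n_0)/(1-\gamma)$, up to constants, for every profile $\bar\omega$. In particular, heterogeneous transitions and designs cost nothing beyond their contribution to the profile.

### 4.3 Theoretical Results for the $\ell_1$ Task Discrepancy

Let $\phi=(\phi_1,\dots,\phi_p)^\top$ be a sieve basis normalized so that $\|\phi^\top\beta\|_2\asymp\|\beta\|_2$, as the eigenvalue condition of CCJ requires. Assume, as they do, that its span approximates $\Lambda(\kappa,1)$ uniformly within $Cp^{-\kappa/d}$. We consider two families.

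- *Single-scale bases*, such as B-splines or wavelet scaling functions. Each function has support of volume $O(1/p)$.
- *Smooth multiresolution wavelets.* The basis is orthonormal, with levels running from a fixed coarsest level to a level $J$ with $p_J\asymp p$. A function at level $i$ is supported in a cube of side $O(2^{-i})$. Its derivatives of order $t\le\bar\kappa$ are continuous and $O(p_i^{1/2}2^{it})$, where $\bar\kappa\ge d/2$. Each level contains order $p_i$ functions with disjoint supports.

Let $\xi(x,a)\in\mathbb R^{mp}$ place $\phi(x)$ in the block of action $a$. Fix $C_0>0$. We call the tasks *$(p,h)$-close* if, for each $k$, there are vectors $\beta_r$ and $\beta_\rho(x')$ with

$$
\|r^{(k)}-r-\xi^\top\beta_r\|_\infty\vee\sup_{x'}\big\|(\rho^{(k)}-\rho)(x'\mid\cdot)-\xi^\top\beta_\rho(x')\big\|_\infty\le C_0p^{-\kappa/d},
$$

$$
\|\beta_r\|_1+\int\|\beta_\rho(x')\|_1\,dx'\le h.
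$$

Tasks with discrepancy at most $h$ in the sense of CCJ have this property, as one sees by subtracting their coefficient vectors.

**Theorem 4.6.** Suppose $Kn_0\lesssim N$, and fix $\delta<1/7$. Over $(p,h)$-close tasks satisfying Assumptions 4.1 and 4.2, the minimax regret is of order

$$
\frac{\mathfrak r(N)+\mathfrak r(n_0)\wedge(p^{-\kappa/d}+\Delta_h)}{1-\gamma},
$$

where $\Delta_h=h/\sqrt p$ for single-scale bases and $\Delta_h=h\wedge\sqrt h\,n_0^{-1/4}$ for smooth multiresolution wavelets. The same holds over transition homogeneous tasks. The policy (6) attains this rate without knowing $p$, $h$ or the basis. The constants may also depend on $\delta$, $C_0$, the constants of the sieve and the constant in $Kn_0\lesssim N$.

**Remark 3.** The bracket in (2) is at most a constant times the bracket in (1), for every $p\ge2$ and $h$. This follows from

$$
\mathfrak r(n)\le p^{-\kappa/d}+\sqrt{p/n}\qquad\text{and}\qquad\sqrt{p/n_0}\wedge(h/\sqrt p)\le\sqrt h\,n_0^{-1/4}.
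$$

The gap can be polynomial. Take B-splines with $\kappa=d/2$, $p\asymp\sqrt N$ and $h\asymp1$. Then (1) is at least of order $(1-\gamma)^{-2}n_0^{-1/4}$, which shows no benefit from the sources. The minimax regret is of order $(1-\gamma)^{-1}N^{-1/4}$, as if all the data came from the target.

## 5 Conclusion

We have determined the minimax regret of transfer in smooth, stationary batch RL, jointly in the sample sizes, the task discrepancy and the discount factor. One adaptive procedure attains it. We do not claim sharpness for many small sources, where $Kn_0\gg N$. The procedure also requires bounds on the model constants and searches a grid of anchors. Replacing this search by a practical optimization method remains open.

## Supplementary Materials

## A Notations and Basic Facts

We write $\|\cdot\|_{q,E}$ for the $L_q$ norm on $E$. Equivalence of norms for polynomials gives, for $u\in S_j$ and a level-$j$ cell $E$,

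$$
\|u\|_{1,E}\asymp|E|^{1/2}\|u\|_{2,E}\asymp|E|\,\|u\|_{\infty,E}.\tag{A.1}
$$

Each coefficient of $\Pi_jf$ is the cell average of $f$ times a basis function. Hence $\Pi_jf\in S_j(\|f\|_\infty)$, and $\Pi_j$ is bounded on $L_1$ and $L_\infty$ uniformly in $j$. In particular,

$$
\|\Pi_j^\perp f\|_1\lesssim\operatorname{dist}(f,S_j).\tag{A.2}
$$

Apply Taylor's theorem to $r^{(k)}$ and $\rho^{(k)}(x'\mid\cdot)$, and integrate the second bound against $|V(x')|$. For $j\ge0$, this gives

$$
\|\Pi_j^\perp r^{(k)}\|_\infty\lesssim p_j^{-\kappa/d},\qquad\|\Pi_j^\perp P^{(k)}V\|_\infty\lesssim p_j^{-\kappa/d}\|V\|_1.\tag{A.3}
$$

Since $\rho\le c$,

$$
\|\mathcal TQ-\mathcal TQ'\|_1\lesssim\|V_Q-V_{Q'}\|_1\le\|Q-Q'\|_1.\tag{A.4}
$$

The inequality $\nu^{(k)}\ge\mu^{(k)}/c^2$ is preserved by the state chain. Thus every $Z_i$ has a density with values in $[c^{-4},c]$. The same is true of the average density $\varpi_k$ over $\mathcal D_k$, and of the average density over any target block.

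Define $|f|_j=\max_{w\in S_j(1)}\int wf$. For $u\in S_j$ and any weight $\varpi$ with values in $[c^{-4},c]$,

$$
|f|_j\lesssim\|f\|_1,\qquad\|u\|_1\lesssim|\varpi u|_j.\tag{A.5}
$$

For the second inequality, take $w=u/\|u\|_{\infty,E}$ on each cell where $u\ne0$, and use (A.1).

## B Technical Proofs

### Proof of Lemma 4.3

(i) Let $V^*=V_{Q^*}$, $U=V^*-\inf V^*$ and $s=\sup U$. Since $|r|\le c$ and $(1-\gamma)|V^*|\le c$, the Bellman equation gives $|Q^\circ-PU|\le2c$.

Let $P_b$ be the target state kernel under the behavior policy. As $U=\max_aQ^\circ$, we have $U\ge P_bU-2c$. Iterating and using Assumption 4.1(b),

$$
U\ge P_b^tU-2ct\ge\int U\mu-ce^{-t/c}s-2ct.
$$

Taking the infimum over states yields $\int U\mu\le ce^{-t/c}s+2ct$. Also $\rho(\cdot\mid z)\le c^2\mu$, so

$$
s\le2c+c^2\int U\mu\le2c+c^3e^{-t/c}s+2c^3t.
$$

Choose $t$ with $c^3e^{-t/c}\le1/2$. This bounds $s$, and hence $\|Q^\circ\|_\infty\le s+2c$, by a constant $M$. Finally, $\mathcal TQ^\circ-Q^\circ=(1-\gamma)\inf V^*$.

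(ii) By (A.3) and (A.4),

$$
\|\Pi_j^\perp(\mathcal TQ-\mathcal TQ')\|_\infty\le Cp_j^{-\underline\kappa/d}\|Q-Q'\|_1.
$$

Choose $j_0$ with $mCp_{j_0}^{-\underline\kappa/d}\le1/8$, and use $\|\cdot\|_1\le m\|\cdot\|_\infty$.

(iii) The contraction principle gives existence, uniqueness, the Lipschitz bound, and $\|Q^q\|_\infty\le\frac87(\|q\|_\infty+\|\Pi^\perp r\|_\infty)\le B$. By (i), $q^\circ\in\Theta$. Since $\Pi^\perp$ annihilates constants, $Q^\circ$ solves (4) with anchor $q^\circ$.

(iv) This is the argument of Xie and Jiang (2020). The normalized discounted occupancy density $d^\pi$ on $\mathcal Z$ takes values in $[0,c]$. Telescoping gives

$$
(1-\gamma)\Big(v^\pi-\int V_Q\,\nu\Big)=\int(\mathcal TQ-V_Q)\,d^\pi\le\int(\mathcal TQ-Q)\,d^\pi,
$$

with equality for $\pi=\pi^Q$. Subtract this equality from the inequality for an optimal policy. The difference of the two occupancy densities integrates to zero and is bounded by $c$ in absolute value. ∎

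### Proof Sketch for Theorem 4.4

Lemmas B.1 and B.2 control the empirical moments. Lemma B.3 converts small moments into small $L_1$ errors without any similarity between the designs. Together they show that Step I is accurate modulo $S_\ell$, and that Step II recovers the missing part. Deflation absorbs the larger errors of the early, small blocks. The selection rule then yields a small Bellman residual, and Lemma 4.3(iv) bounds the regret.

**Lemma B.1.** Let $I$ be the set of all source transitions or one target block, and let $n=|I|$. For $\theta\in[-1,1]^{\mathfrak d}$ and a transition $i$ from task $k$, put

$$
F_i(\theta)=w_{\theta,k}(Z_i)\eta_i+\chi_{\theta,k}(Z_i,X_i').
$$

Suppose the functions $w_{\theta,k},\chi_{\theta,k}$ are nonrandom, bounded by $C$, and $C$-Lipschitz in $\theta$ from the maximum norm to the supremum norm. For $y\ge1$, with probability at least $1-e^{-y}$,

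$$
\sup_\theta\Big|\frac1n\sum_{i\in I}\{F_i(\theta)-\mathbb EF_i(\theta)\}\Big|\lesssim\sqrt{\frac{\mathfrak d+y}n}.
$$

*Proof.* First fix functions $w_k,\chi_k$ bounded by $a$. Let $\bar\chi_k(z)=\int\chi_k(z,x')\rho^{(k)}(x'\mid z)\,dx'$. The centered sum splits as

$$
\sum_iw_k(Z_i)\eta_i+\sum_i\{\chi_k(Z_i,X_i')-\bar\chi_k(Z_i)\}+\sum_i\{\bar\chi_k(Z_i)-\mathbb E\bar\chi_k(Z_i)\}.
$$

The first two sums are martingales with conditionally sub-Gaussian increments of scale $O(a)$.

For the third, reveal the $Z_i$ in order. Within a trajectory, Assumption 4.1(b) shows that $z\mapsto\mathbb E[\bar\chi_k(Z_{i+t})\mid Z_i=z]$ has oscillation $O(ae^{-t/c})$. Summing over $t$ bounds each increment of the Doob martingale by $O(a)$. By Azuma's inequality, the whole centered sum has sub-Gaussian norm $O(a\sqrt n)$.

Apply this at $\theta=0$ and to differences $F_i(\theta)-F_i(\theta')$. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) states that a process whose increments have sub-Gaussian norm at most $\sigma\|\theta-\theta'\|$ has oscillation at most

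$$
C\sigma\Big(\int_0^\infty\sqrt{\log\mathrm{Cov}(t)}\,dt+u\cdot\mathrm{diam}\Big)
$$

with probability at least $1-2e^{-u^2}$, where $\mathrm{Cov}$ is the covering number of the index set. Here $\sigma\lesssim\sqrt n$ and $\mathrm{Cov}(t)\le(3/t)^{\mathfrak d}$ for $t\le1$. The claim follows. ∎

**Lemma B.2.** Let $D_i$ be adapted to a filtration $(\mathcal H_i)$, with $|D_i|\le a$. For $0<\lambda\le1/a$ and $y>0$, with probability at least $1-e^{-y}$,

$$
\sum_iD_i\le\sum_i\mathbb E[D_i+\lambda D_i^2\mid\mathcal H_{i-1}]+y/\lambda.
$$

*Proof.* Since $e^t\le1+t+t^2$ for $|t|\le1$, the variable $\exp\{\lambda\sum_i(D_i-\mathbb E[D_i+\lambda D_i^2\mid\mathcal H_{i-1}])\}$ has mean at most one. Apply Markov's inequality. ∎

For $-1\le\ell\le j$, define a seminorm on $K$-tuples of functions by

$$
\mathcal N(u)=\Big|\sum_k\alpha_k\varpi_ku_k\Big|_j+\sum_k\alpha_k|\varpi_ku_k|_\ell.
$$

By (A.5), $\mathcal N(u)\lesssim\sum_k\alpha_k\|u_k\|_1$. The next lemma gives a converse whose constant is free of $K$, $j$ and $\ell$. It is the step that removes $C_\Sigma$.

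**Lemma B.3.** If $u_k=U+v_k$ with $U\in S_j$ and $v_k\in S_\ell$, then $\sum_k\alpha_k\|u_k\|_1\lesssim\mathcal N(u)$.

*Proof.* Let $\bar\varpi=\sum_k\alpha_k\varpi_k$. Define $U'\in S_j$ and then $v_k'\in S_\ell$ by the weighted projection equations

$$
\bar\varpi U'-\sum_k\alpha_k\varpi_ku_k\perp S_j,\qquad\varpi_k(u_k-U'-v_k')\perp S_\ell.
$$

By (A.5), $\|U'\|_1\lesssim\mathcal N(u)$ and

$$
\sum_k\alpha_k\|v_k'\|_1\lesssim\sum_k\alpha_k|\varpi_k(u_k-U')|_\ell\lesssim\mathcal N(u).
$$

It remains to bound $y_k=u_k-U'-v_k'$. If $\ell=-1$, these functions vanish. Otherwise put

$$
F=\sum_k\alpha_k\varpi_kv_k',\qquad H=\Pi_\ell^\perp y_k=\Pi_\ell^\perp(U-U').
$$

The function $H$ lies in $S_j$ and does not depend on $k$. We have $\varpi_ky_k\perp S_\ell$ and $\sum_k\alpha_k\varpi_ky_k+F\perp S_j$.

Fix a level-$\ell$ cell $E$. Both spaces are closed under multiplication by its indicator, so

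$$
\sum_k\alpha_k\int_E\varpi_ky_k^2=\sum_k\alpha_k\int_E\varpi_ky_kH=-\int_EFH\le\|F\|_{2,E}\|H\|_{2,E}.
$$

Let $a_E^2=\sum_k\alpha_k\|y_k\|_{2,E}^2$. Since $\|H\|_{2,E}\le\|y_k\|_{2,E}$ for every $k$, the display gives $a_E\le c^4\|F\|_{2,E}$. By the Cauchy–Schwarz inequality and (A.1),

$$
\sum_k\alpha_k\|y_k\|_{1,E}\le|E|^{1/2}a_E\lesssim\sum_k\alpha_k|E|^{1/2}\|v_k'\|_{2,E}\lesssim\sum_k\alpha_k\|v_k'\|_{1,E}.
$$

Summing over $E$ completes the proof. ∎

### Proof of Theorem 4.4

If the sources were discarded, the argument below applies with one source equal to the target, $\omega\equiv0$ and $\ell\equiv-1$. Step II is then absent, so no independence between source and target is needed.

Call a level $j$ *admissible* if

$$
p_j^{-\kappa/d}+\omega_{\ell(j)}\le s_j.
$$

Every level above an admissible level is admissible. In Parts 1–3, fix an admissible $j\in\mathcal J$ and write $\ell=\ell(j)$.

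**Part 1: the error of Step I.** The constraints in Algorithm 1 imply that every iterate is the truncation to $[-B,B]$ of an element of $S_j(B_3)$, for a constant $B_3$.

Index the summands of $J_{\rm I}$ by the rescaled coefficients of this element and of $W,g_k,w,w_k$. There are $O(p_j+Kp_\ell)=O(p_j)$ coefficients. Truncation and maximization over actions are Lipschitz in the supremum norm. Lemma B.1, with $y=L+p_j+2$, therefore gives

$$
\big|J_{\rm I}(W,g_1,\dots,g_K)-\mathcal N\big((f_k-W-g_k)_k\big)\big|\lesssim s_j,\qquad f_k=\mathcal T^{(k)}\widehat Q_\tau.\tag{B.1}
$$

This holds simultaneously for all feasible $W,g_k$ and all possible values of $\widehat Q_\tau$. It thus covers every anchor and iteration, despite the reuse of the sources.

Since $\|f_k\|_\infty\le B_1$, the functions $W^*=\Pi_jf_0$ and $g_k^*=\Pi_\ell(f_k-f_0)$ are feasible. By (3), (A.2), (A.3) and admissibility,

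$$
\|f_0-W^*\|_1+\sum_k\alpha_k\|f_k-W^*-g_k^*\|_1\lesssim s_j.
$$

Put $u_k=\widehat W-W^*+\widehat g_k-g_k^*$. Optimality in Step I, (B.1) and the triangle inequality give $\mathcal N(u)\lesssim s_j$. Lemma B.3 then gives $\sum_k\alpha_k\|u_k\|_1\lesssim s_j$. As $\Pi_\ell^\perp u_k=\Pi_\ell^\perp(\widehat W-W^*)$ for every $k$, we conclude that

$$
\zeta:=\Pi_\ell^\perp(f_0-\widehat W)\quad\text{satisfies}\quad\|\zeta\|_1\lesssim s_j.\tag{B.2}
$$

Also $\|\zeta\|_\infty\lesssim1$ holds deterministically.

**Part 2: the error of Step II.** For $q\in G_j$, write

$$
e_\tau=\|\widehat Q_\tau-Q^q\|_1,\qquad\sigma_\tau=2^{\Upsilon-\tau}s_j.
$$

Thus $\sigma_1\in(1/4,1/2]$ and $\sigma_\Upsilon=s_j$. Fix a sufficiently small constant $\lambda\in(0,1]$, to be chosen in Part 3. We prove that, for all $q\in G_j$ and all $\tau$,

$$
\|\widehat f_\tau-\mathcal T\widehat Q_\tau\|_1\le C(\lambda e_\tau+\sigma_\tau/\lambda),\tag{B.3}
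$$

with $C$ independent of $\lambda$. For $\ell=-1$, this follows from (B.2).

Suppose $\ell\ge0$. Then $Lp_\ell/n_0\le s_j^2$, so $2^{-\Upsilon}n_0\ge s_jn_0\ge1$. Hence $n:=|I_\tau|\ge2^{\tau-\Upsilon-2}n_0$. Set

$$
y=L+p_\ell+\Upsilon-\tau+2,\qquad y'=y+\log|G_j|+\dim S_\ell.
$$

Since $\log|G_j|\lesssim\log(1/s_j)$,

$$
\frac{p_\ell+y}n\lesssim(1+\Upsilon-\tau)2^{\Upsilon-\tau}s_j^2\le\sigma_\tau^2,\qquad\frac{y'}n\lesssim\sigma_\tau^2+\sigma_\tau s_j\log(1/s_j)\lesssim\sigma_\tau.\tag{B.4}
$$

The function $g^*=\Pi_\ell(f_0-\widehat W)$ is feasible. With $U=V_{\widehat Q_\tau}-V_{Q^q}$, we have

$$
Y_i-\widehat W(Z_i)-g^*(Z_i)=\underbrace{\eta_i+\gamma\{V_{Q^q}(X_i')-PV_{Q^q}(Z_i)\}}_{E_{1i}}+\underbrace{\gamma\{U(X_i')-PU(Z_i)\}}_{E_{2i}}+\underbrace{\zeta(Z_i)}_{E_{3i}}.
$$

*Bound on $E_1$.* The variables $w(Z_i)E_{1i}$ are centered. By Lemma 4.3(iii), they form a Lipschitz family indexed by $(q,w)\in\Theta\times S_\ell(1)$, which has dimension $O(p_\ell)$. Lemma B.1 and (B.4) bound their averages uniformly by $C\sigma_\tau$, except with probability $e^{-y}$.

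*Bound on $E_2$.* Let $\mathcal H_{i-1}$ contain all source data and the ordered target observations through $Z_i$. The functions $U$ and $\zeta$ depend only on the sources and earlier blocks. They are therefore $\mathcal H_{i-1}$-measurable for every $i\in I_\tau$.

For fixed $q$ and $w$, the variables $w(Z_i)E_{2i}$ are bounded martingale differences. Since $\rho\le c$ and $|U|\le2B$, their conditional variances are at most $C\|U\|_1\le Ce_\tau$. Apply Lemma B.2 at level $y'$ to every $q\in G_j$ and every vertex of the cube $S_\ell(1)$. Except with probability $e^{-y}$,

$$
\max_{w\in S_\ell(1)}\frac1n\sum_{i\in I_\tau}w(Z_i)E_{2i}\lesssim\lambda e_\tau+\frac{y'}{\lambda n}\lesssim\lambda e_\tau+\frac{\sigma_\tau}\lambda.
$$

*Bound on $E_3$.* Given $\mathcal H_{i-1}$, the pair $Z_{i+1}$ has density at most $c$, whether or not it begins a new trajectory. Apply Lemma B.2 to $D_i=|\zeta(Z_{i+1})|$, with a constant parameter and at level $y'$, for every $q\in G_j$. Bound the first term of the block by $\|\zeta\|_\infty$. Except with probability $e^{-y}$,

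$$
\frac1n\sum_{i\in I_\tau}|\zeta(Z_i)|\lesssim\|\zeta\|_1+\frac{1+y'}n,
$$

which is $O(\sigma_\tau)$ by (B.2) and (B.4).

The three bounds give $J_{\rm II}(g^*)\lesssim\lambda e_\tau+\sigma_\tau/\lambda$. Apply Lemma B.1 once more, to the products $wg$ with $w\in S_\ell(1)$ and $g\in S_\ell(2B_2)$. Let $\varpi$ be the average density over $I_\tau$. Except with probability $e^{-y}$,

$$
|\varpi(\widehat g-g^*)|_\ell\le J_{\rm II}(\widehat g)+J_{\rm II}(g^*)+C\sigma_\tau\le2J_{\rm II}(g^*)+C\sigma_\tau.
$$

Now (A.5), (B.2) and the identity $\widehat f_\tau-f_0=\widehat g-g^*-\zeta$ prove (B.3).

We have used one event for each $j$, and four for each $(j,\tau)$ with $\ell(j)\ge0$. Distinct levels of the latter kind have distinct $\ell(j)$. The total failure probability over all admissible levels is therefore at most

$$
e^{-L-2}\Big(\sum_{j\ge0}e^{-p_j}\Big)\Big(1+4\sum_{t\ge0}e^{-t}\Big)<\delta.
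$$

We work on the intersection of these events from now on.

**Part 3: error propagation.** Since $|Q^q|\le B$, truncation cannot increase the distance to $Q^q$. By Lemma 4.3(ii),

$$
e_{\tau+1}\le\tfrac18e_\tau+\|\Pi^\perp(\widehat f_\tau-\mathcal T\widehat Q_\tau)\|_1.
$$

Choose the constant $\lambda$ so that (B.3) gives $e_{\tau+1}\le\frac14e_\tau+C\sigma_\tau$. As $\sigma_{\tau+1}=\sigma_\tau/2$,

$$
\frac{e_{\tau+1}}{\sigma_{\tau+1}}\le\frac12\,\frac{e_\tau}{\sigma_\tau}+2C,\qquad\frac{e_1}{\sigma_1}\le4mB.
$$

Thus $e_\Upsilon\lesssim s_j$. By (B.3) and (A.4), the output is within $Cs_j$ of $\Phi(q)$ in $L_1$. By Lemma 4.3(iii) and (A.4), rounding an anchor changes $\Phi$ by $O(s_j)$. Hence, for $C_L$ large enough, every admissible $j\in\mathcal J$ satisfies

$$
\max_{q\in G_{j_0}}\|\widehat\Phi_j(q)-\Phi(q)\|_1\le C_Ls_j.\tag{B.5}
$$

**Part 4: selection.** Let $\ell^*$ minimize $\omega_\ell+\sqrt{p_\ell/n_\star}$, and put

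$$
\varepsilon=\mathfrak r(N)+\omega_{\ell^*}+\sqrt{p_{\ell^*}/n_\star}.
$$

By (A.3), $\omega_\ell\lesssim p_\ell^{-\kappa/d}$ for $\ell\ge0$. Taking $p_\ell\asymp n_\star^{d/(2\kappa+d)}$ shows that the minimum is $O(\mathfrak r(n_\star))$. Hence $\varepsilon\lesssim\Psi(\omega,n_\star)$.

Let $j^*$ be the least $j\ge j_0$ with $\sqrt{p_j/N}\ge\varepsilon$. Then $\ell(j^*)\ge\ell^*$ and $p_{j^*}^{-\kappa/d}\le\mathfrak r(N)$, so $j^*$ is admissible. Since $\varepsilon\ge N^{-1/2}$, we also have $s:=s_{j^*}\lesssim\sqrt L\,\varepsilon$.

If $s>1/4$, the theorem follows from the trivial regret bound $2c/(1-\gamma)$. Otherwise $j^*\in\mathcal J$, and (B.5) implies $\widehat\jmath\le j^*$. Comparing $\widehat\jmath$ with $j^*$ in the selection rule gives

$$
\max_{q\in G_{j_0}}\|\widehat\Phi_{\widehat\jmath}(q)-\Phi(q)\|_1\le3C_Ls.\tag{B.6}
$$

By (5) and Lemma 4.3, $\|\Pi\Phi(q)-q\|_\circ$ vanishes at $q^\circ$ and is $O(s_{j_0})=O(s)$ at $[q^\circ]_{j_0}$. The definition of $\widehat q$ and (B.6) then give

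$$
\|\mathcal TQ^{\widehat q}-Q^{\widehat q}\|_\circ\lesssim s,\qquad\|\widehat Q-Q^{\widehat q}\|_1\lesssim s.
$$

By (A.4), $\|\mathcal T\widehat Q-\widehat Q\|_\circ\lesssim s$. Lemma 4.3(iv) completes the proof. ∎

*Proof of Remark 2.* Repeat Part 1 with $\ell$ replaced by $j$ inside Step I, and with $g_k^*=\Pi_j(f_k-f_0)$. The number of parameters is $O(Kp_j)$, and every approximation error is $O(p_j^{-\kappa/d})$. Lemma B.3 gives

$$
\Big\|\widehat W+\sum_k\alpha_k\widehat g_k-\sum_k\alpha_kf_k\Big\|_1\lesssim s_j.
$$

This implies (B.2) for the modified aggregate when admissibility is defined by the averaged source. Parts 2–4 are unchanged. ∎

### Proof of Theorem 4.5

We use Assouad's method. Give every task uniform initial and transition densities, a uniform behavior policy, and independent standard normal noise. Assumption 4.1 then holds.

Let $f_1,\dots,f_H$ be functions on $\mathcal X$ with disjoint supports. For $\theta\in\{-1,1\}^H$, put $F_\theta=\sum_i\theta_if_i$. The target reward is $F_\theta$ for action $1$ and zero for the other actions. We use two experiments:

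- All sources have the target reward, and we set $n=N$.
- All sources have zero reward, and we set $n=n_0$.

**Lemma B.4.** Suppose $n\|f_i\|_2^2\le1/2$ for all $i$, and let $\Gamma=\sum_i\|f_i\|_1$. In either experiment, every procedure has, for some $\theta$, regret at least $\Gamma/\{8(1-\gamma)\}$ with probability at least $1/7$.

*Proof.* States are uniform under every policy, so

$$
(1-\gamma)(v^*-v^\pi)=\int\{(F_\theta)_+(x)-\pi(1\mid x)F_\theta(x)\}\,dx\in[0,\Gamma].
$$

Let $\theta$ and $\theta'$ differ only in coordinate $i$. For any policy, their two losses on the support of $f_i$ sum to $\|f_i\|_1$. The Kullback–Leibler divergence between the data laws is $2n\|f_i\|_2^2/m\le1/2$, so their total variation distance is at most $1/2$. The two expected losses therefore sum to at least $\|f_i\|_1/2$.

Summing over $i$ and averaging over $\theta$ gives expected loss at least $\Gamma/4$. A variable in $[0,\Gamma]$ with mean at least $\Gamma/4$ is at least $\Gamma/8$ with probability at least $1/7$. ∎

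**The perturbations.** Given $0<\varepsilon\le\mathfrak r(n)$, let $\ell\ge0$ be the least level with $p_\ell>n\varepsilon^2/4$. Then

$$
p_\ell\asymp1\vee n\varepsilon^2\le\varepsilon^{-d/\kappa}.\tag{B.7}
$$

Choose $H\asymp p_\ell$ disjointly supported tensor cardinal B-splines $\psi_i\in S_\ell$ of degree $\bar\kappa$ and height of order one. If $2^\ell<\bar\kappa+1$, use the single function $\psi_1\equiv1$ instead. In both cases,

$$
\|\psi_i\|_1\asymp\|\psi_i\|_2^2\asymp p_\ell^{-1},\qquad\sum_i\theta_i\psi_i\in\Lambda(\kappa,Cp_\ell^{\kappa/d}).\tag{B.8}
$$

The last assertion follows by interpolation, because derivatives of order $t\le\bar\kappa$ are bounded by $C2^{\ell t}$.

Put $f_i=a\varepsilon\psi_i$ for a small constant $a>0$. By (B.7) and (B.8), Assumption 4.2 and the condition of Lemma B.4 hold, and $\Gamma\asymp a\varepsilon$. The regret is thus at least of order $\varepsilon/(1-\gamma)$ with probability at least $1/7$.

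**The two terms.** In the first experiment, take $\varepsilon=\mathfrak r(N)$. Here $\omega\equiv0$, so the tasks belong to the class.

In the second, take

$$
\varepsilon=\mathfrak r(n_0)\wedge\min_{\ell'\ge-1}\big(\bar\omega_{\ell'}+\sqrt{p_{\ell'}/n_0}\big),
$$

which we may assume is positive. For $\ell'\ge\ell$, the reward difference lies in $S_{\ell'}$, so $\omega_{\ell'}=0$. For $\ell'<\ell$, we have $\sqrt{p_{\ell'}/n_0}\le\varepsilon/2$. For small $a$, it follows that

$$
\omega_{\ell'}\le\Gamma\le\varepsilon/2\le\bar\omega_{\ell'}.
$$

These tasks also belong to the class. The larger of the two values of $\varepsilon$ is at least $\Psi(\bar\omega,n_0)/2$. ∎

### Proof of Theorem 4.6

**Upper bound.** For $\|V\|_\infty\le1$, the function $(P^{(k)}-P)V$ is uniformly within $C_0p^{-\kappa/d}$ of $\xi^\top\int\beta_\rho(x')V(x')\,dx'$. Subadditivity of the distance to a subspace gives

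$$
\omega_\ell\lesssim p^{-\kappa/d}+h\max_u\operatorname{dist}(\xi_u,S_\ell),\tag{B.9}
$$

where $\xi_u$ ranges over the coordinates of $\xi$.

For a single-scale basis, the Cauchy–Schwarz inequality gives $\|\xi_u\|_1\lesssim p^{-1/2}$. Take $\ell=-1$ in Theorem 4.4, and use $n_\star\asymp n_0$.

For multiresolution wavelets, fix $\ell\ge0$. A function at level $i\ge\ell$ has $L_1$ norm $O(p_i^{-1/2})=O(p_\ell^{-1/2})$. For $i<\ell$, the level-$\ell$ cells meeting its support have total volume $O(1/p_i)$. Taylor approximation on these cells has $L_1$ error

$$
O\big(p_i^{-1/2}2^{-(\ell-i)\bar\kappa}\big)=O(p_\ell^{-1/2}),
$$

because $\bar\kappa\ge d/2$. Thus (B.9) gives $\omega_\ell\lesssim p^{-\kappa/d}+h(1\vee p_\ell)^{-1/2}$ for all $\ell\ge-1$. In Theorem 4.4, take $\ell=-1$ if $h\sqrt{n_0}\le1$, and take $p_\ell\asymp h\sqrt{n_0}$ otherwise.

**Lower bound.** The first experiment above gives the term $\mathfrak r(N)$. In the second, take $\varepsilon=\mathfrak r(n_0)\wedge(p^{-\kappa/d}+\Delta_h)$ and $\beta_\rho=0$. We must check that the tasks are $(p,h)$-close when $a$ is small.

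If $\varepsilon\le2p^{-\kappa/d}$, use the spline perturbations and $\beta_r=0$. Otherwise $p^{-\kappa/d}<\varepsilon/2$ and $\varepsilon\le2\Delta_h$, and we treat the two families separately.

For a single-scale basis, again use the spline perturbations. Since $F_\theta\in\Lambda(\kappa,Ca)$, the reward difference has a sieve approximation with uniform error $O(ap^{-\kappa/d})$. Its coefficients satisfy

$$
\|\beta_r\|_1\lesssim\sqrt p\,\|\beta_r\|_2\lesssim a\sqrt p\,(\varepsilon+p^{-\kappa/d})\lesssim ah.
$$

For multiresolution wavelets, $1\vee n_0\varepsilon^2\le\varepsilon^{-d/\kappa}\le p$. The basis therefore has a level $\ell$ with $p_\ell\asymp1\vee n_0\varepsilon^2$. Take as the $\psi_i$ order $p_\ell$ disjointly supported basis functions of that level, multiplied by $p_\ell^{-1/2}$. Relations (B.7) and (B.8) still hold, and the reward difference lies in the sieve with

$$
\|\beta_r\|_1\lesssim a\varepsilon\sqrt{p_\ell}\lesssim a(\varepsilon\vee\varepsilon^2\sqrt{n_0})\lesssim ah.
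$$

In each case, Lemma B.4 gives regret at least of order $\varepsilon/(1-\gamma)$ on transition homogeneous, $(p,h)$-close tasks. ∎
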